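# ON EXACTNESS OF MONTE CARLO APPROXIMATIONS OF STOCHASTIC PROGRAMS WITH A RANDOM COST VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample average approximation eventually solves a piecewise linear convex stochastic program exactly if there are finitely many scenarios. For continuous distributions it typically never does. We ask what remains of exactness when the first stage cost vector is drawn at random.

We first consider two stage linear programs with $m$ unconstrained first stage variables, complete recourse and an integrable random right hand side, with a cost uniform on the set where the problem is bounded. For sample size $N$, the approximate and true solutions have the same law up to $m(m-1)/(2N)$ in total variation, whatever the distribution. If the right hand side has a density, a checkable event, of probability above $1/2$ for $N=m^2$, turns the approximate solution into an exact draw of the true one.

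For general convex programs with a compact feasible set, a square integrable Lipschitz constant and a smooth cost density, we prove a bound of order $1/N$. Outside an event of that probability, the approximate solution solves the true problem for another cost vector, which has the same law and lies within $O(N^{-1/2})$ in root mean square.

Keeping the same cost vector is much more expensive. For a fixed linear model of the above type and a large number $K$ of equally likely scenarios in general position, the required sample size is of order $K^2$.

**Key words.** Two-stage stochastic programming, Monte Carlo simulation, mixed volumes, total variation, perfect sampling

**AMS subject classifications.** 90C15, 90C25, 52A39

## 1. Introduction

Consider the stochastic program

$$\operatorname*{Min}_{x\in\Theta}\ \{f(x)-\langle v,x\rangle\},\qquad f(x):=\mathbb E\,h(x,\omega). \tag{1.1}$$

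Here $\Theta\subset\mathbb R^m$ is closed and convex, $h(\cdot,\omega)$ is convex and real valued, $f$ is finite, and $-v$ is the vector of first stage costs. Given an i.i.d. sample $\omega^1,\dots,\omega^N$, we write $h_j:=h(\cdot,\omega^j)$ and form the approximating program

$$\operatorname*{Min}_{x\in\Theta}\ \{\hat f_N(x)-\langle v,x\rangle\},\qquad \hat f_N:=N^{-1}\sum_{j=1}^N h_j. \tag{1.2}$$

Denote the respective optimal solutions by $\bar x(v)$ and $\hat x_N(v)$.

Shapiro and Homem-de-Mello [14] proved that if $\bar x(v)$ is a sharp minimum, then $\hat x_N(v)=\bar x(v)$ with probability one (w.p.1) for large $N$. With bounded subgradients the probability of failure decays exponentially. This covers piecewise linear problems with finitely many scenarios and a unique solution. The exponent was related to a condition number in [15]. Tian and Royset [18] recently extended finite identification to nonconvex problems, still assuming sharpness. For continuous distributions one generally has instead an error of order $N^{-1/2}$ [10].

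The contrast is illustrated in [14] by the median problem

$$h(x,Y)=\sum_{i=1}^m|x_i-Y_i|,\qquad \Theta=\mathbb R^m, \tag{1.3}$$

at $v=0$. Let us look at this example with $v$ uniform on $(-1,1)^m$. Then $\bar x_i(v)$ is the quantile of $Y_i$ at the uniform level $(1+v_i)/2$, so it is distributed as $Y_i$. Likewise $\hat x_{iN}(v)$ is an order statistic of uniformly random rank. It is thus a randomly selected sample point, and it too is distributed as $Y_i$.

Hence, if $Y_1,\dots,Y_m$ are independent, $\hat x_N(v)$ and $\bar x(v)$ have *exactly the same law for every $N$*, whether $Y$ is discrete or continuous. The approximation solves the true problem exactly, though for a different and equally likely cost vector.

Is this an accident of separability? To formulate the question, let $v$ have a density and be independent of the sample. In the settings below both problems have unique solutions for almost every $v$, since convex conjugates are differentiable almost everywhere in the interior of their domains. Let $\mu$ be the law of $\bar x(v)$, let $\mu_N$ be the law of $\hat x_N(v)$ over both $v$ and the sample, and put

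$$d_{TV}(\mu_N,\mu):=\sup_B|\mu_N(B)-\mu(B)|.$$

This distance controls every property of the solution, such as its support, its integrality or its active constraints. Consistency of $\hat x_N(v)$ does not imply that it tends to zero. We show that it is of order $1/N$ under assumptions which involve neither sharpness nor discreteness. We also estimate how many samples are needed if the cost vector may not be exchanged.

Our tools have the following antecedents. Section 2 uses mixed Monge–Ampère measures [12], which in the piecewise linear case describe mixed subdivisions [8]. Identities between expectations of determinants and volumes appear in [19], and give unbiased least squares estimators in [5]. The density formula of section 3 underlies objective perturbation in differential privacy [4], and was combined with successive approximation in [9]. In [1] and [16] it is used to bound the change in total variation caused by adding one smooth function to a strongly convex objective. Such first order bounds, summed over $N$ scenarios, do not tend to zero. We need a second order bound that is independent of smoothness and curvature.

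Uniform convergence of subdifferentials, which would be the natural route, fails in general [17]. Areces, Duchi and Sommers [2] circumvent this by random perturbation, and obtain points at which the true subdifferential contains a small vector. We have not found a comparison of the laws $\mu_N$ and $\mu$ in these works or elsewhere.

Section 2 proves exact identities for two stage linear programs, and section 3 treats general convex programs. Section 4 concerns exactness for the same cost vector. Examples are given in section 5 and conclusions in section 6.

## 2. Exactness in distribution

In this section we work under the following assumption.

**Assumption (A)** We have $\Theta=\mathbb R^m$ and

$$h(x,\omega)=\max_{1\le i\le n}\{\langle a_i,x\rangle+b_i(\omega)\}, \tag{2.1}$$

where the slopes $a_i$ are deterministic and the $b_i$ are integrable. The polytope $D:=\operatorname{conv}\{a_1,\dots,a_n\}$ has nonempty interior, and $v$ is uniform on $D$.

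The set $D$ consists of those $v$ for which (1.1) is bounded below. The main example is

$$h(x,\omega)=\min\{\langle q,y\rangle: Wy=\xi(\omega)-Tx,\ y\ge0\}, \tag{2.2}$$

with a nonempty bounded dual feasible set. If $u_1,\dots,u_n$ are the vertices of that set, then $a_i=-T^{\mathsf T}u_i$ and $b_i=\langle u_i,\xi\rangle$. Put

$$\theta_N:=\prod_{i=0}^{m-1}\Big(1-\frac iN\Big).$$

This is the probability that $m$ independent uniform indices in $\{1,\dots,N\}$ are distinct.

**THEOREM 2.1.** *Suppose that assumption (A) holds. Then:*

(a) *For every $N$ we have $\mu_N\ge\theta_N\mu$ as measures, and hence*

$$d_{TV}(\mu_N,\mu)\le1-\theta_N\le\frac{m(m-1)}{2N}. \tag{2.3}$$

(b) *The law of the true solution is determined by samples of size at most $m$:*

$$\mu=\sum_{N=1}^m\frac{(-1)^{m-N}N^m}{N!\,(m-N)!}\,\mu_N. \tag{2.4}$$

(c) *Suppose, in addition, that $\sum_it_ib_i$ has no atoms whenever $\sum_it_i=0$ and $\sum_it_ia_i\ne0$. Let $\mathcal E_N$ be the event that exactly $m$ of the functions $h_1,\dots,h_N$ are nondifferentiable at $\hat x_N(v)$. Then for every Borel set $B$,*

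$$P\big(\hat x_N(v)\in B,\ \mathcal E_N\big)=\theta_N\,\mu(B). \tag{2.5}$$

The additional condition in (c) holds for (2.2) whenever $\xi$ has a density. Indeed, $\sum t_ia_i\ne0$ implies $\sum t_iu_i\neq0$.

We use the following facts on mixed volumes [13, section 5.1]. For nonempty compact convex sets $K_j\subset\mathbb R^m$ and $t_j\ge0$,

$$\operatorname{vol}\Big(\sum_jt_jK_j\Big)=\sum_{j_1,\dots,j_m}t_{j_1}\cdots t_{j_m}V(K_{j_1},\dots,K_{j_m}), \tag{2.6}$$

where

$$V(K_1,\dots,K_m)=\frac1{m!}\sum_{\emptyset\ne S\subset\{1,\dots,m\}}(-1)^{m-|S|}\operatorname{vol}\Big(\sum_{j\in S}K_j\Big)\ge0. \tag{2.7}$$

Moreover, $V(K_1,\dots,K_m)>0$ iff one can choose a segment in each $K_j$ so that the $m$ directions are linearly independent.

Let $\mathcal H$ be the class of functions $\max_i\{\langle a_i,\cdot\rangle+b_i\}$ with $b\in\mathbb R^n$. For $g_1,\dots,g_m\in\mathcal H$ define

$$M(g_1,\dots,g_m):=\frac1{\operatorname{vol}D}\sum_xV\big(\partial g_1(x),\dots,\partial g_m(x)\big)\,\delta_x .$$

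Only points at which $\partial(g_1+\dots+g_m)$ has nonempty interior contribute, so the sum is finite. The theorem rests on the next proposition, which says that $m$ independent scenarios suffice to generate the true solution.

**PROPOSITION 2.2.** *Under assumption (A), $M(h_1,\dots,h_m)$ is a probability measure, and its expectation is $\mu$.*

**Proof.** Let $g$ be a convex combination of finitely many members of $\mathcal H$. A point $x$ minimizes $g-\langle v,\cdot\rangle$ iff $v\in\partial g(x)$. The subdifferentials of $g$ form a finite family of polytopes with union $D$, and $x$ is the unique minimizer if $v$ is interior to $\partial g(x)$. The minimizer therefore has the law

$$L(g):=\frac1{\operatorname{vol}D}\sum_x\operatorname{vol}(\partial g(x))\,\delta_x .$$

Since subdifferentials add, (2.6) and (2.7) give

$$L(\hat f_N)=N^{-m}\sum_{j_1,\dots,j_m=1}^NM(h_{j_1},\dots,h_{j_m}), \tag{2.8}$$

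$$M(h_1,\dots,h_m)=\frac1{m!}\sum_{S\neq\emptyset}(-1)^{m-|S|}|S|^m\,L\Big(|S|^{-1}\sum_{j\in S}h_j\Big). \tag{2.9}$$

By (2.9), the nonnegative measure $M(h_1,\dots,h_m)$ depends measurably on the sample and has mass $\frac1{m!}\sum_k(-1)^{m-k}\binom mkk^m=1$. The same mass computation applies to any $m$ members of $\mathcal H$.

Put $\nu:=\mathbb E\,M(h_1,\dots,h_m)$. In (2.8), the tuples with distinct indices make up the proportion $\theta_N$, and each of their terms has expectation $\nu$. Hence

$$\mu_N\ge\theta_N\nu. \tag{2.10}$$

Since $\theta_N\to1$, it follows that $\mu_N\to\nu$ in total variation.

On the other hand, w.p.1 the convex functions $\hat f_N$ converge to $f$ uniformly on compact sets. Consequently $\hat x_N(v)\to\bar x(v)$ whenever the latter is unique. Thus $\mu_N\to\mu$ weakly, and $\nu=\mu$. ∎

**Proof of Theorem 2.1.** Assertion (a) is (2.10), and (b) is the expectation of (2.9).

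For (c), let $L_j(x)$ be the linear space parallel to the affine hull of $\partial h_j(x)$. We claim that w.p.1 the sum $L_1(x)+\dots+L_N(x)$ is direct for every $x$.

Consider nonempty index sets $I_1,\dots,I_N$ for which the sum of the spaces $\operatorname{span}\{a_i-a_l:i,l\in I_j\}$ is not direct. Fix a relation $\sum_jw_j=0$, with the $w_j$ not all zero, where

$$w_j=\sum_{i\in I_j}t_{ji}a_i,\qquad \sum_{i\in I_j}t_{ji}=0.$$

Suppose that for some $x$, each $I_j$ is the set of active indices of $h_j$ at $x$. Then $\langle w_j,x\rangle+\sum_it_{ji}b_i(\omega^j)=0$ for each $j$. Adding these equations gives

$$\sum_j\sum_it_{ji}b_i(\omega^j)=0 .$$

The left side is a sum of independent variables, at least one of which has no atoms. So this event has probability zero. There are finitely many choices of $I_1,\dots,I_N$, and the claim follows.

Now let $x$ be an atom of $L(\hat f_N)$, so that $\sum_j\dim L_j(x)=m$. At most $m$ of the $h_j$ are nondifferentiable at $x$.

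If there are fewer than $m$, every tuple of distinct indices includes a singleton $\partial h_j(x)$, and its mixed volume vanishes. If there are exactly $m$, each $\partial h_j(x)$ is a point or a segment, and every tuple with a repeated index has zero mixed volume.

Therefore the conditional probability of $\{\hat x_N(v)\in B\}\cap\mathcal E_N$, given the sample, is the part of (2.8) with distinct indices, evaluated at $B$. By Proposition 2.2 its expectation is $\theta_N\mu(B)$. ∎

Assertion (c) gives a perfect sampling procedure. Draw $v$ and $N=m^2$ scenarios, solve the linear program (1.2), and accept its solution if $\mathcal E_N$ occurs. Since $\theta_{m^2}>1/2$, fewer than two trials are needed on average, and the accepted point has exactly the law $\mu$. Without the additional condition, one can accept $x$ with probability equal to the share of the distinct index terms in the mass of (2.8) at $x$.

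Two stage programs with a prescribed cost vector are #P-hard in general [6, 7]. There is no conflict, because the procedure does not return the cost vector for which the accepted point is optimal.

## 3. General convex programs

We now allow constraints, arbitrary convex functions, and costs concentrated near a nominal value. Norms are Euclidean for vectors and spectral for matrices.

**Assumption (B)** The set $\Theta$ is nonempty, convex and compact. The function $h(\cdot,\omega)$ is Lipschitz on $\Theta$ with a measurable constant $\kappa(\omega)$, and $\sigma^2:=\mathbb E\kappa^2<\infty$.

Let $\pi$ be the density of $v$. If $\pi$ belongs to the Sobolev space $W^{2,1}(\mathbb R^m)$, put

$$J:=\int\|\nabla^2\pi(v)\|\,dv,\qquad \varepsilon_N:=\frac{3J\sigma^2}{N}.$$

**THEOREM 3.1.** *Suppose that assumption (B) holds. Then $d_{TV}(\mu_N,\mu)\to0$ for every density $\pi$. If $\pi\in W^{2,1}$, then*

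$$d_{TV}(\mu_N,\mu)\le\varepsilon_N. \tag{3.1}$$

*If also $\varepsilon_N\le1$, then on an extension of the probability space there are a random vector $v'$ with density $\pi$ and an event $\mathcal C$ such that*

$$P(\mathcal C)\ge1-\varepsilon_N,\qquad \hat x_N(v)=\bar x(v')\ \text{ on }\mathcal C,\qquad \mathbb E\big[\|v-v'\|^2\mathbf 1_{\mathcal C}\big]\le\frac{12\sigma^2}{N}. \tag{3.2}$$

For the normal law $N(v_0,s^2I)$ we have $\nabla^2\pi=s^{-2}\pi\,(zz^{\mathsf T}-I)$, where $z=(v-v_0)/s$. Hence $J\le(m+1)/s^2$. It is thus enough for the costs to be uncertain on a scale $s$ that is large compared with $\sigma\sqrt{m/N}$.

The proof is based on the following lemma. If $G$ is smooth and strongly convex on $\mathbb R^m$, then $\nabla G$ is a diffeomorphism of $\mathbb R^m$. The minimizer of $G-\langle v,\cdot\rangle$ then has the density

$$\rho_G(x):=\pi(\nabla G(x))\det\nabla^2G(x).$$

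**LEMMA 3.2.** *Suppose that:* (i) *$\pi$ is smooth with compact support,* (ii) *$G$ is smooth and strongly convex,* (iii) *$a$ and $b$ are smooth convex functions with Lipschitz constants $\alpha$ and $\alpha'$. Then for all $s,t\ge0$,*

$$\int\big|\partial_s\partial_t\,\rho_{G+sa+tb}(x)\big|\,dx\le6J\alpha\alpha'. \tag{3.3}$$

**Proof.** Replacing $G$ by $G+sa+tb$, we may take $s=t=0$. Put

$$H:=\nabla^2G,\qquad A:=H^{-1/2}(\nabla^2a)H^{-1/2},\qquad B:=H^{-1/2}(\nabla^2b)H^{-1/2}.$$

The matrices $A$ and $B$ are positive semidefinite. Since $\|\nabla G(x)\|\to\infty$ as $\|x\|\to\infty$, all integrands below are supported in a fixed compact set for bounded $s,t$. We may therefore differentiate under the integral.

For a compactly supported $C^1$ function $\psi$ and $t\ge0$, a change of variables gives

$$\int\psi(\nabla G+t\nabla b)\det(H+t\nabla^2b)\,dx=\int\psi .$$

Differentiating at $t=0$, we obtain

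$$\int\psi(\nabla G)\operatorname{tr}B\,\det H\,dx=-\int\langle\nabla\psi(\nabla G),\nabla b\rangle\det H\,dx\le\alpha'\int\|\nabla\psi\|.$$

Take $\psi=(\|\nabla\pi\|^2+\delta^2)^{1/2}-\delta$, which satisfies $\|\nabla\psi\|\le\|\nabla^2\pi\|$. Letting $\delta\downarrow0$, we get by monotone convergence

$$\int\|\nabla\pi(\nabla G)\|\operatorname{tr}B\,\det H\,dx\le\alpha'J. \tag{3.4}$$

The same holds with $A$ and $\alpha$ in place of $B$ and $\alpha'$.

With $\pi$ and its derivatives evaluated at $\nabla G$, the derivative in (3.3) equals $\det H$ times

$$\langle\nabla^2\pi\,\nabla a,\nabla b\rangle+\langle\nabla\pi,\nabla a\rangle\operatorname{tr}B+\langle\nabla\pi,\nabla b\rangle\operatorname{tr}A+\pi\,(\operatorname{tr}A\operatorname{tr}B-\operatorname{tr}AB).$$

After multiplication by $\det H$, each of the first three terms has $L^1$ norm at most $J\alpha\alpha'$. For the first this is a change of variables, and for the other two it is (3.4). The fourth term is nonnegative, since $\operatorname{tr}AB\le\|A\|\operatorname{tr}B\le\operatorname{tr}A\operatorname{tr}B$.

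So the negative part of the derivative has integral at most $3J\alpha\alpha'$. The derivative itself has integral zero, because every $\rho_{G+sa+tb}$ is a probability density. This proves (3.3). ∎

**Proof of Theorem 3.1.** We start with a smooth unconstrained version of the problem. Let $\pi$ and $G$ be as in Lemma 3.2, and take the objectives $G+f-\langle v,\cdot\rangle$ and $G+\hat f_N-\langle v,\cdot\rangle$. Assume that $h(\cdot,\omega)$ is smooth, convex and $\kappa(\omega)$-Lipschitz on $\mathbb R^m$, and that its derivatives commute with expectation. Write $\kappa_j:=\kappa(\omega^j)$.

*Step 1: the laws.* Following Lindeberg, we replace one summand at a time. Put

$$G_k:=G+N^{-1}\sum_{j<k}h_j+N^{-1}(N-k)f .$$

Then

$$\rho_{G+\hat f_N}-\rho_{G+f}=\sum_{k=1}^N\big(\rho_{G_k+h_k/N}-\rho_{G_k+f/N}\big).$$

For a smooth convex $\alpha$-Lipschitz function $a$, Taylor's formula and Lemma 3.2 give

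$$\rho_{G_k+a/N}=\rho_{G_k}+N^{-1}\Lambda_k(a)+R_k(a),\qquad \|R_k(a)\|_{L^1}\le3J\alpha^2/N^2,$$

where $\Lambda_k(a)$ is linear in $(\nabla a,\nabla^2a)$. Since $h_k$ is independent of $G_k$, we have $\mathbb E\Lambda_k(h_k)=\mathbb E\Lambda_k(f)$. Also, $f$ is Lipschitz with constant $\mathbb E\kappa\le\sigma$. Hence the expectation of each summand has $L^1$ norm at most $6J\sigma^2/N^2$. Total variation is half the $L^1$ distance, so (3.1) holds for the smooth problem.

*Step 2: the coupling.* Let $X$ be the approximate solution, and put $\tilde v:=\nabla G(X)+\nabla f(X)$. Then $X$ solves the true problem with the vector $\tilde v$. The map $\nabla(G+f)$ carries $\rho_{G+f}$ to $\pi$. By Step 1, the law of $\tilde v$ is therefore within $\varepsilon_N$ of $\pi$. A maximal coupling provides $v'$ with density $\pi$ such that $\mathcal C:=\{v'=\tilde v\}$ has probability at least $1-\varepsilon_N$.

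Put $\zeta_j:=\nabla h_j-\nabla f$. Then

$$v-\tilde v=N^{-1}\sum_j\zeta_j(X),\qquad \|\zeta_j\|\le\kappa_j+\mathbb E\kappa ,$$

and in particular $\mathbb E\|\zeta_j(X)\|^2\le4\sigma^2$. For the cross terms let $G':=G+N^{-1}\sum_{j\ge3}h_j$ and

$$\Gamma:=\rho_{G'+(h_1+h_2)/N}-\rho_{G'+h_1/N}-\rho_{G'+h_2/N}+\rho_{G'} .$$

Lemma 3.2 gives $\|\Gamma\|_{L^1}\le6J\kappa_1\kappa_2/N^2$. The first density in $\Gamma$ is the conditional density of $X$ given the sample. Each of the other three is independent of $\omega^1$ or of $\omega^2$, and $\mathbb E\zeta_j(x)=0$ for fixed $x$. Thus

$$\mathbb E\langle\zeta_1(X),\zeta_2(X)\rangle=\mathbb E\int\langle\zeta_1,\zeta_2\rangle\,\Gamma\,dx\le\frac{6J}{N^2}\big(\mathbb E[\kappa(\kappa+\mathbb E\kappa)]\big)^2\le\frac{24J\sigma^4}{N^2}.$$

It follows that

$$\mathbb E\|v-\tilde v\|^2\le(4+8\varepsilon_N)\,\sigma^2/N. \tag{3.5}$$

*Step 3: removal of smoothness.* Replace $h(x,\omega)$ by $\min_{y\in\Theta}\{h(y,\omega)+\kappa(\omega)\|x-y\|\}$. This function is convex, is $\kappa(\omega)$-Lipschitz on $\mathbb R^m$, and agrees with $h$ on $\Theta$. Convolve it with a smooth probability kernel supported in the ball of radius $\delta^2$. The derivatives of the result are bounded by multiples of $\kappa(\omega)$, so they commute with expectation. Let $G$ be the sum of $\delta\|x\|^2/2$ and the convolution of $\delta^{-1}\operatorname{dist}(x,\Theta)$ with the same kernel.

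The smoothed solutions converge to the original ones as $\delta\downarrow0$, whenever the latter are unique. Indeed, let $\phi$ be either original objective, with Lipschitz constant $\ell$. Let $x_\delta$ be the smoothed solution and $y_\delta$ its projection on $\Theta$. The convolutions change the objective uniformly by $o(1)$, so

$$\phi(y_\delta)+(\delta^{-1}-\ell)\|x_\delta-y_\delta\|\le\min_\Theta\phi+o(1).$$

Compactness and uniqueness give the convergence.

Choose smooth compactly supported densities $\pi_k\to\pi$ in $W^{2,1}$, so that their constants $J$ converge as well. Apply Step 2 with $\pi_k$ and $\delta=1/k$. This yields vectors $(v_k,X_k,v_k',Y_k,I_k)$, where $Y_k$ is the smoothed true solution at $v_k'$ and $I_k$ is the indicator of the coupling event. Since $\|\pi_k-\pi\|_{L^1}\to0$, the pairs $(v_k,X_k)$ and $(v'_k,Y_k)$ converge in law to $(v,\hat x_N(v))$ and $(v,\bar x(v))$ respectively.

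The vectors are therefore tight. Take a subsequential limit $(v,X,v',Y,I)$. It satisfies $Y=\bar x(v')$ and $P(I=1)\ge1-\varepsilon_N$. The condition "$I=0$ or $X=Y$" is closed, so it holds in the limit. By Fatou's lemma, $\mathbb E[I\|v-v'\|^2]$ obeys the bound (3.5). Attaching $(v',I)$ to the original space through its conditional law given $(v,X)$ proves (3.2), and (3.1) follows.

Finally, replacing $\pi$ by another density $\pi'$ changes $d_{TV}(\mu_N,\mu)$ by at most $\|\pi-\pi'\|_{L^1}$. Smooth compactly supported densities are dense among all densities, so the first assertion follows. ∎

The theorem also shows that, for almost every cost, the finiteness of the scenario set assumed in [14, Theorem 2.3] can be relaxed to countability.

**COROLLARY 3.3.** *Suppose that:* (i) *assumption (B) holds and $\Theta$ is a polytope,* (ii) *there are countably many scenarios,* (iii) *each $h(\cdot,\omega)$ is piecewise linear. Then for Lebesgue almost every $v$ the true problem has a sharp minimum, and $\hat x_N(v)=\bar x(v)$ w.p.1 for large $N$.*

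**Proof.** Let $v$ be normal. There are countably many samples, and each gives a linear program with finitely many possible unique solutions. So every $\mu_N$ is purely atomic, and by Theorem 3.1 so is $\mu$.

For each atom $x$, the set of $v$ for which $x$ is optimal is convex, and its boundary is null. Hence almost every $v$ is interior to such a set, which means that its minimum is sharp. Now apply [14, Theorem 2.1]. ∎

## 4. Exactness for the same cost vector

We return to assumption (A) and study

$$q_N:=P\big(\hat x_N(v)\ne\bar x(v)\big).$$

For pairs $i<l$ with $a_i\neq a_l$, put $Z_{il}:=b_i-b_l$. With sums and maxima taken over these pairs, define

$$\varphi(t):=\sum_{i,l}\Big[1-\sum_z\big(P(Z_{il}=z)-t\big)_+\Big],\qquad \lambda:=\max_{i,l}\max_zP(Z_{il}=z).$$

If each $Z_{il}$ takes at most $R$ values, then $\varphi(t)\le n^2Rt$. We use the convention $1/0=\infty$.

**THEOREM 4.1.** *Suppose that assumption (A) holds. There are positive constants $C$ and $\lambda_0$, depending only on the slopes $a_1,\dots,a_n$, such that:*

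(a) *$q_N\le C\varphi(N^{-1/2})$ for all $N$.*

(b) *If $\lambda\le\lambda_0$, then $q_N\ge C^{-1}\min\{1,\,1/(\lambda\sqrt N)\}$ for all $N$.*

(c) *$q_N\to1$ along every sequence of distributions and sample sizes for which the slopes are fixed and $\lambda\sqrt N\to0$.*

Below, $C$ denotes various constants depending only on the slopes, and $\Delta:=\operatorname{diam}D$. For fixed $x$, let $p_I$ be the probability that the active set in (2.1) is $I$, and let $\hat p_I$ be its sample frequency. With $D_I:=\operatorname{conv}\{a_i:i\in I\}$, we have by [14, Proposition 2.2]

$$\partial f(x)=\sum_Ip_ID_I,\qquad \partial\hat f_N(x)=\sum_I\hat p_ID_I. \tag{4.1}$$

If $h(\cdot,\omega)$ is nondifferentiable at $x$, then $Z_{il}(\omega)=\langle a_l-a_i,x\rangle$ for some pair. This has probability at most $n^2\lambda$, and therefore

$$\operatorname{diam}\partial f(x)\le\ell:=\Delta n^2\lambda . \tag{4.2}$$

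The lower bounds need a variance estimate. Let $\delta(v)$ be the distance from $v$ to the union of the proper affine subspaces spanned by nonempty sets of slopes. It is positive almost everywhere. Let $2w$ be the least width of a full dimensional simplex whose vertices are slopes. By (4.1) we can write $v=\mathbb Eg$ with $g(\omega)\in\partial h(\bar x(v),\omega)$.

**LEMMA 4.2.** *Suppose that $n^2\lambda\le\delta(v)/(2\Delta)$. Let $d$ be a unit vector, and let $X$ be a bounded random variable equal to $\langle g,d\rangle$ whenever $h(\cdot,\omega)$ is differentiable at $\bar x(v)$. Then $\operatorname{Var}X\ge w^2\delta(v)/(2\Delta)$.*

**Proof.** Let $F$ be the affine hull of the slopes with $|\langle a_i,d\rangle-\mathbb EX|<w$. By the definition of $w$, we have $F\ne\mathbb R^m$. If $F$ is nonempty, Jensen's inequality gives

$$\delta(v)\le\operatorname{dist}(\mathbb Eg,F)\le\mathbb E\operatorname{dist}(g,F)\le\Delta\,P(g\notin F).$$

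The resulting bound on $P(g\notin F)$ is trivial if $F$ is empty. So with probability at least $\delta(v)/(2\Delta)$, the function is differentiable at $\bar x(v)$ and $g$ is a slope outside $F$. In that case $|X-\mathbb EX|\ge w$. ∎

**Proof of Theorem 4.1.** (a) Put $t:=N^{-1/2}$. Call a value $z$ of $Z_{il}$ *heavy* if its probability exceeds $t$, and call the hyperplane $\{x:\langle a_l-a_i,x\rangle=z\}$ heavy as well. Let $r$ be the total number of heavy values over all pairs. Let $\eta$ be the probability that some $Z_{il}$ takes a value that is not heavy. Then $\eta+rt\le\varphi(t)$, and we may assume $\eta<1$. Let $\mathcal X$ be the finite set of points lying on $m$ heavy hyperplanes with independent normals.

Let $f_1$ be the conditional expectation of $h$ given that all $Z_{il}$ are heavy. The $Z_{il}$ determine $(b_1,\dots,b_n)$ up to a common additive constant. So $f_1$ is a convex combination of finitely many members of $\mathcal H$, and $\partial f_1(x)$ has nonempty interior only for $x\in\mathcal X$. Since $\partial f(x)$ contains a translate of $(1-\eta)\partial f_1(x)$,

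$$P(\bar x(v)\notin\mathcal X)\le1-(1-\eta)^m\le m\eta. \tag{4.3}$$

Let $x\in\mathcal X$ be such that $K_x:=\partial f(x)$ has nonempty interior. By (4.1), the Hausdorff distance $d_x$ between $K_x$ and $\partial\hat f_N(x)$ satisfies $\mathbb Ed_x\le Ct$. If the ball of radius $d_x$ about $v$ lies in $K_x$, comparison of support functions shows that $v\in\partial\hat f_N(x)$. The remaining points of $K_x$ have volume at most $d_xS(K_x)$, where $S$ denotes surface area. Therefore

$$q_N\le m\eta+Ct\sum_{x}S(K_x), \tag{4.4}$$

the sum being over these $x$.

Write $K|H$ for the orthogonal projection of $K$ on the linear space parallel to a hyperplane $H$. If $H$ has unit normal $u$, then $\operatorname{vol}_{m-1}(K|H)$ is half the sum of the facet areas of the polytope $K$, weighted by $|\langle\nu,u\rangle|$, where $\nu$ is the unit facet normal. The normals of the heavy hyperplanes through $x$ span $\mathbb R^m$ and belong to a fixed finite set. Hence

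$$S(K_x)\le C\sum_{H\ni x,\ H\text{ heavy}}\operatorname{vol}_{m-1}(K_x|H).$$

For distinct $x,x'\in H$, monotonicity of $\partial f$ shows that $K_x$ and $K_{x'}$ are separated by a hyperplane with normal $x-x'$. This normal is parallel to $H$. So the sets $K_x|H$, $x\in H$, have disjoint interiors, and all of them lie in $D|H$. It follows that $\sum_xS(K_x)\le Cr$. Together with (4.4) this proves (a).

(b) Fix a cube $U\subset D$, of side $s$, on which $\delta(v)\ge\delta_0>0$. Choose $\lambda_0$ so that $n^2\lambda_0\le\delta_0/(2\Delta)$ and $\Delta n^2\lambda_0\le s/4$. For $v\in U$, let $\gamma(v)$ be the distance from $v$ to the complement of $\partial f(\bar x)$, where $\bar x=\bar x(v)$. There is a unit vector $d$ with $f'(\bar x,d)=\langle v,d\rangle+\gamma(v)$.

Apply Lemma 4.2 to the directional derivative $X:=h'_\omega(\bar x,d)$. The variable

$$Q:=\sqrt N\,\big(f'(\bar x,d)-\hat f_N'(\bar x,d)\big)$$

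has mean zero, variance between $w^2\delta_0/(2\Delta)$ and $\Delta^2$, and fourth moment at most $3\Delta^4$. Hölder's inequality $\mathbb EQ^2\le(\mathbb E|Q|)^{2/3}(\mathbb EQ^4)^{1/3}$ gives $\mathbb EQ_+=\mathbb E|Q|/2\ge2c_1$, with $c_1>0$ depending only on the slopes. By the Cauchy–Schwarz inequality, $P(Q>c_1)\ge c_1^2/\Delta^2$.

If $\gamma(v)\le\tau:=c_1/\sqrt N$ and $Q>c_1$, then $\hat f_N'(\bar x,d)<\langle v,d\rangle$, so $\bar x$ does not solve (1.2). It remains to measure the set $\{\gamma\le\tau\}$.

Consider a segment of length $s$ crossing $U$ parallel to an edge. Its line meets the interiors of the sets $\partial f(x)$ in disjoint intervals, each of length at most $\ell$ by (4.2). Outside these intervals $\gamma=0$. Within each of them, $\gamma\le\tau$ on a proportion at least $\min\{1,2\tau/\ell\}$. The intervals not contained in the segment cover at most $2\ell\le s/2$ of it. Thus $\{\gamma\le\tau\}$ occupies a proportion at least $\frac12\min\{1,2\tau/\ell\}$ of $U$, and (b) follows.

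(c) Put $\epsilon:=(\lambda\sqrt N)^{1/2}$. By dominated convergence, it suffices to show that the probability of exactness is $O(\epsilon)$ for almost every fixed $v$. We may assume that $\delta(v)>0$ and that all solutions are unique w.p.1. Let $\hat p$ be the proportion of the $h_j$ that are nondifferentiable at $\bar x$, so that $\mathbb E\hat p\le n^2\lambda$.

If $\bar x$ is the unique solution of (1.2), then $\hat p>0$. This has probability at most $n^2\lambda N=n^2\epsilon^2\sqrt N$, which settles the case $\epsilon\sqrt N\le1$.

Suppose that $\epsilon\sqrt N>1$. If $\bar x$ solves (1.2), then $v$ and the sample mean $\bar g$ of $g$ both belong to $\partial\hat f_N(\bar x)$. Hence $\|\bar g-v\|\le\Delta\hat p$. Markov's inequality gives

$$P\big(\Delta\hat p>\epsilon/\sqrt N\big)\le\Delta n^2\epsilon .$$

For small $\lambda$, Lemma 4.2 bounds the variance of the first coordinate of $g$ from below. The Berry–Esseen theorem then gives

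$$P\big(\|\bar g-v\|\le\epsilon/\sqrt N\big)=O(\epsilon+N^{-1/2})=O(\epsilon),$$

with a constant depending only on $v$ and the slopes. ∎

## 5. Examples

**5.1. The median problem with dependent coordinates.** In (1.3), let $Y_1=\dots=Y_m=Y$ with $Y$ uniform on $[0,1]$, and let $v$ be uniform on the cube. The coordinates of $\bar x(v)$ are independent and uniform, hence distinct w.p.1. Those of $\hat x_N(v)$ are $m$ draws with replacement from the sample, and are distinct with probability $\theta_N$. So the first inequality in (2.3) is an equality for all $m$ and $N$.

The same example shows that (3.1) cannot be improved by more than an absolute constant. Divide $h$ by $\sqrt m$, and take $\Theta=[0,1]^m$ and $v\sim N(0,I/m)$. Then $\sigma=1$ and $\varepsilon_N\le3m(m+1)/N$. Let $B$ be the set of points having two equal coordinates in $(0,1)$. Then $\mu(B)=0$.

The coordinates of $\hat x_N(v)$ select order statistics independently, each rank having probability between $0.48/N$ and $0.8/N$. A given pair of coordinates selects the same rank with probability $p\ge0.23/N$. Two given pairs both do so with probability at most $0.8p/N$. For $N\ge m^2$, Bonferroni's inequality yields

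$$d_{TV}(\mu_N,\mu)\ge\mu_N(B)\ge0.8\binom m2p\ge\frac{m(m-1)}{11N}.$$

**5.2. Discretized two stage programs.** For the separable problem (1.3), it was found in [14] that the sample size for exactness grows quadratically with the number $r$ of discretization points. The authors suggested, on numerical evidence, that separability is not the main reason for the fast convergence. Theorem 4.1 confirms this for typical costs and identifies what does matter.

Fix rational data $W,q,T$ in (2.2) for which assumption (A) holds. Let $\xi$ be uniform on the grid $\{1/r,2/r,\dots,1\}^k$, which has $K=r^k$ points. Each $Z_{il}=\langle u_i-u_l,\xi\rangle$ is a nonzero rational linear form, so it takes $O(r)$ values. Conditioning on all coordinates but one shows that $\lambda\le1/r$. For large $r$, uniformly in $N$, we obtain

$$q_N\asymp\min\{1,\ r/\sqrt N\},$$

with constants depending only on $W,q,T$. No separability is needed.

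Now move the $K$ grid points by arbitrarily small amounts, so that each $Z_{il}$ takes $K$ distinct values. Then $\lambda=1/K$, and

$$q_N\asymp\min\{1,\ K/\sqrt N\}.$$

The threshold moves from $N\asymp r^2$ to $N\asymp K^2=r^{2k}$. By Theorem 4.1(c), the probability of exactness tends to zero when $N=o(K^2)$. This includes sample sizes at which every scenario has already been drawn many times. In both cases the bound (2.3) is $m(m-1)/(2N)$.

## 6. Conclusions

For a random cost vector, two kinds of exactness can be distinguished. Exactness for the same cost vector depends on coincidences among the scenarios. Under assumption (A), it takes of order $r^2$ samples on a rational grid with $r$ points per coordinate, and of order $K^2$ samples for $K$ equally likely scenarios in general position. In these examples the exponential rate of [14], which holds for each cost with a unique solution, averages to $N^{-1/2}$. Exactness in distribution needs no such coincidences. Under (A) it takes of order $m^2$ samples for every distribution, and under (B) with a smooth cost density it holds up to an error of order $1/N$.

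These results have limitations. They do not say that the solution for one prescribed cost vector is exact, and the vector $v'$ in (3.2) depends on the sample and on the true problem. The identities of section 2 require a uniform cost and no hard first stage constraints. The constants in Theorem 4.1 may grow quickly with the dimension, and we have not estimated them.
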